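\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,url}

\def\phi{\varphi}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}

\newcommand{\qed}{{\hspace*{\fill}$\Box$}}
\newenvironment{proof}{\begin{trivlist}\item[]{\it Proof.}}{\qed\end{trivlist}}

\newcommand{\standardL}{\ensuremath{[0,1]_{\mbox{\rm\scriptsize\L}}}}
\newcommand{\MVN}{\ensuremath{\mathrm{MV}_N}}
\newcommand{\NP}{\ensuremath{\mathbf{NP}}}
\newcommand{\Po}{\ensuremath{\mathbf{P}}}
\newcommand{\GM}{\ensuremath{\mathbf{GradedMaxSAT}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\lp}{lp}
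\DeclareMathOperator{\cut}{cut}

\begin{document}

\title{Linear programming or Max-Cut: a dichotomy for graded MaxSAT in {\L}ukasiewicz logic and for continuous constraints on compact domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The graded MaxSAT problem asks for the largest possible sum of the truth values of a multiset of formulas of {\L}ukasiewicz logic, evaluated in the real interval $[0,1]$. We classify its approximability for every fragment given by finitely many formulas. Either a linear program over a finite MV-chain approximates the optimal value within relative error $\eps$, in time polynomial in the input size and $1/\eps$, or approximation within some constant error is NP-hard. The first case is described by a form of concavity with respect to a randomized commutative operation. The classification rests on an unconditional theorem about finite sets of continuous functions on an arbitrary compact metric space: either the basic linear programming relaxation is exact on all instances, or the functions simulate Max-Cut with arbitrarily small error. This extends the theorem of Thapper and \v{Z}ivn\'y from finite to compact domains. We also classify the approximability of product state problems for finite sets of rational Hamiltonian terms, of any locality and local dimension.
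\end{abstract}

\section{Introduction}

For Boolean maximum satisfiability it is known exactly how the difficulty of the problem depends on the formulas allowed in an instance. Every finite set of allowed formulas gives a problem that is either solvable in polynomial time or $\NP$-hard to approximate within some constant \cite{Creignou,KSTW}. Thapper and \v{Z}ivn\'y \cite{TZ} found the general form of this phenomenon for rational-valued functions on a finite domain. Either one linear program, the \emph{basic relaxation}, computes the optimum of every instance, or Max-Cut reduces to the problem. Their theorem covers every finite-valued logic.

In this paper the truth values form the standard MV-algebra $\standardL$ on the real unit interval. There are then two natural objectives, which agree on Boolean assignments. One can count the formulas that take the value $1$, and this problem is studied by Hanikov\'a, Many\`a and Vidal \cite{HMV}. One can also add up the truth values of the formulas. We study the second objective, and call the problem \emph{graded MaxSAT}. For strong disjunctions of literals it is the inference problem underlying probabilistic soft logic \cite[Section 2.3]{PSL}.

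Two discussions in \cite{HMV} are our starting point. Section 3 of that paper contrasts two renderings of Boolean clauses in {\L}ukasiewicz logic. One defines convex functions and inherits the hardness of the Boolean problem, while the other defines concave functions and has easy satisfiability. Section 5 asks whether finite MV-chains can be used efficiently for the infinite-valued problem. One would like to know where the boundary between easy and hard fragments lies in general, and what the finite chains have to do with it.

We answer both questions for the approximation of graded MaxSAT. A concave function, evaluated at the midpoint of two arguments, is at least the average of its values at those arguments. Suppose that the midpoint may be replaced by any randomized commutative operation on truth values, applied coordinatewise and common to all the allowed formulas (Definition \ref{d_means}). We prove that, unless $\Po=\NP$, this generalized concavity is the only reason for a finite fragment to have an approximation scheme. If it holds, the basic relaxation over the chain with denominator $N$ computes the optimum with an error of $O(1/N)$ per formula. If it fails, some constant error per formula is $\NP$-hard to achieve (Theorem \ref{th_luk}). We do not classify the exact computation of the optimum.

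The main step, Theorem \ref{th_main}, concerns any finite set of continuous functions on a compact metric space and involves no complexity assumption. It says that generalized concavity is equivalent to exactness of the basic relaxation, and that a single instance on which the relaxation is not exact yields a simulation of Max-Cut with arbitrarily small error. Hardness cannot be transferred from the finite case by a limit argument: there is a fragment which is hard over \emph{every} finite MV-chain and easy over $\standardL$ (Corollary \ref{cor_finite}). Our proof does not use the finite theorem, and gives a new proof of it.

Several sufficient conditions for tractability on infinite domains are known. Bach \cite{Bach} minimizes continuous submodular functions through a relaxation to probability measures. Bodirsky, Mamino and Viola \cite{BMV} solve piecewise linear homogeneous problems that have symmetric fractional polymorphisms of all arities; see also \cite{VZ}. Ruozzi \cite{Ruozzi} describes the value of the relaxation on a given continuous instance by means of its covers. Hardness has been established for particular continuous domains: by Kallaugher, Parekh, Thompson, Wang and Yirka \cite{KPTWY} for product states of two-qubit Hamiltonians with weights of both signs, and by Piddock \cite{Piddock} for Max-Cut with unit vectors of a fixed dimension. There is also a general route through semidefinite programming. Rounding to a fine grid and applying Raghavendra's theorem \cite{Rag}, together with the proof of the Unique Games Conjecture announced in \cite{UGC}, separates fragments with an approximation scheme from inapproximable ones, according to whether their semidefinite relaxations have a gap in the limit. That argument does not identify the fragments without a gap. Our theorem identifies the boundary and shows that linear programming suffices. Its only complexity-theoretic ingredient is the inapproximability of Max-Cut.

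The paper is organized as follows. Section \ref{s_prelim} defines the problems and the notion of simulation. Section \ref{s_lp} introduces the relaxation, covers of instances, and generalized concavity. Section \ref{s_faces} develops approximate definability on a compact domain. Section \ref{s_main} proves Theorem \ref{th_main}. The idea is to pass to a minimal definable set of assignments that is invariant under a group of symmetries. On such a set negative weights become available, and a second use of minimality forces a certain distance to be an average of cuts. Section \ref{s_luk} returns to {\L}ukasiewicz logic and its finite-valued semantics, and Section \ref{s_other} treats spheres and product states.

\section{Preliminaries and problem formulations}
\label{s_prelim}

Formulas of {\L}ukasiewicz logic are built from variables with $\neg$ and $\oplus$, which $\standardL$ interprets as $1-x$ and $\min(1,x+y)$. The definable connectives $x\odot y$, $x\to y$, $x\wedge y$ and $x\vee y$ have the values $\max(0,x+y-1)$, $\min(1,1-x+y)$, $\min(x,y)$ and $\max(x,y)$. A formula $\phi$ in $r$ variables defines a function $f_\phi\colon[0,1]^r\to[0,1]$, which is continuous and piecewise linear with integer coefficients \cite{McN}. Let $\sharp(\phi)$ be the number of occurrences of variables in $\phi$, written in the basic language. Induction on $\phi$ gives
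\begin{equation}\label{eq_lip}
|f_\phi(\mathbf a)-f_\phi(\mathbf b)|\leq \sharp(\phi)\max_i|a_i-b_i|.
\end{equation}
For $N\geq1$, $\MVN$ is the subalgebra on $\{0,1/N,\dots,1\}$.

A \emph{fragment} is a finite nonempty set $\Phi$ of formulas. A \emph{$\Phi$-formula} results from a member of $\Phi$ by substituting variables, not necessarily distinct, for its variables.

\medbreak\noindent
$\GM(\Phi)$\\
{\bf Instance:} a multiset $\langle\phi_1,\dots,\phi_m\rangle$ of $\Phi$-formulas.\\
{\bf Output:} the maximum of $v(\phi_1)+\dots+v(\phi_m)$ over all assignments $v$ in $\standardL$.
\medbreak\noindent
We write $\GM_N(\Phi)$ if the assignments are taken in $\MVN$. Both problems are special cases of the following setting.

\begin{definition}
A \emph{constraint language} on a nonempty compact metric space $D$ is a finite nonempty set $\Gamma$ of continuous functions $f\colon D^r\to[0,1]$, where $r\geq1$ may depend on $f$. An \emph{instance} $I$ consists of a finite set $V$ of variables and a finite multiset of \emph{constraints} $c=f_c(x_{c,1},\dots,x_{c,r_c})$, with $f_c\in\Gamma$ and $x_{c,i}\in V$ not necessarily distinct. For an assignment $s\in D^V$, $I(s)$ is the sum of the values of the constraints, and $\opt(I)\coloneqq\max_s I(s)$.
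\end{definition}

The language of a fragment $\Phi$ is $\{f_\phi\mid\phi\in\Phi\}$. Throughout, $m$ is the number of constraints, and $\|h\|$ is the supremum norm of a function $h$. A problem is \emph{efficiently approximable} if a number within $\eps m$ of the optimum can be computed in time polynomial in the size of the instance and $1/\eps$. It is \emph{hard to approximate} if computing such a number is $\NP$-hard for some constant $\eps>0$.

Graphs are finite and directed, and may have loops and parallel edges. We write $|H|$ for the number of edges of $H$, and $\cut(H)$ for the largest number of edges whose ends get different colours in a two-colouring of the vertices.

\begin{definition}\label{d_sim}
A \emph{gadget} is an instance $\Theta(\mathbf w,\mathbf x,\mathbf x',\mathbf y)$ whose variables are divided into four blocks, with $\mathbf x$ and $\mathbf x'$ of equal length. For a graph $H$, let
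$$\Theta[H]\coloneqq\sum_{e=(u,v)}\Theta(\mathbf w,\mathbf x_u,\mathbf x_v,\mathbf y_e),$$
where the sum is over the edges, $\mathbf w$ is shared, and there are new blocks $\mathbf x_u$ and $\mathbf y_e$ for each vertex and each edge. The gadget has \emph{error} $\eps$ if there are reals $\alpha>0$ and $\beta$ such that
$$|\alpha\opt(\Theta[H])+\beta|H|-\cut(H)|\leq\eps|H|\quad\text{for every graph }H.$$
A language \emph{simulates Max-Cut} if it has a gadget with error $\eps$ for every $\eps>0$.
\end{definition}

\begin{lemma}\label{lm_hard}
If $\Gamma$ simulates Max-Cut, then the optimum of its instances is hard to approximate.
\end{lemma}

\begin{proof}
It is $\NP$-hard to approximate $\cut(H)$ within any constant factor greater than $16/17$ \cite{Hastad}. As $\cut(H)\geq|H|/2$ for loopless graphs, it is $\NP$-hard to estimate $\cut(H)$ within $|H|/100$. Take a gadget with error $1/400$ and with $q$ constraints. Since $0\leq\opt(\Theta[H])\leq q|H|$, we can make $\alpha$ and $\beta$ rational while keeping the error below $1/200$. An estimate of $\opt(\Theta[H])$ within $m/(200\alpha q)$, where $m=q|H|$, then gives an estimate of $\cut(H)$ within $|H|/100$.
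\end{proof}

A function on a finite product of sets is \emph{separable} if it is a sum of functions of one coordinate each.

\begin{observation}\label{o_sep}
If a function is not separable, then one can fix all but two of its coordinates to obtain a function $h$ with $h(a,b)-h(a',b)-h(a,b')+h(a',b')>0$ for some $a,a',b,b'$.
\end{observation}

\begin{proof}
Otherwise all these expressions vanish, because exchanging $a$ and $a'$ changes their sign. The effect of altering one coordinate is then independent of the other coordinates. Moving from a base point one coordinate at a time shows that the function is separable.
\end{proof}

\section{Linear programs, covers and means}
\label{s_lp}

Fix a constraint language $\Gamma$ on $D$. Let $I$ be an instance and $S\subseteq D$ a finite nonempty set. A \emph{feasible solution} over $S$ consists of a probability distribution $\mu_x$ on $S$ for each variable and a probability distribution $\pi_c$ on $S^{r_c}$ for each constraint, such that the $i$-th marginal of $\pi_c$ is $\mu_{x_{c,i}}$. Nothing more is required when a variable occurs twice in a constraint. The \emph{value} of the solution is
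$$\sum_c\sum_{\mathbf a\in S^{r_c}}\pi_c(\mathbf a)f_c(\mathbf a).$$
Its maximum $\lp_S(I)$ is the optimum of a linear program. Put $\lp(I)\coloneqq\sup_S\lp_S(I)$. Point masses show that $\opt(I)\leq\lp(I)$.

A \emph{$k$-cover} of $I$ has the variables $V\times\{1,\dots,k\}$. It is specified by a permutation $\tau_{c,i}$ of $\{1,\dots,k\}$ for each constraint $c$ and each position $i$, and its constraints are
$$f_c\bigl((x_{c,1},\tau_{c,1}(j)),\dots,(x_{c,r_c},\tau_{c,r_c}(j))\bigr)\quad\text{for all $c$ and }1\leq j\leq k.$$
A $k$-cover $J$ satisfies $\opt(J)\geq k\opt(I)$, since all copies of a variable may get the same value. The next lemma is well known (cf.~\cite{Ruozzi}).

\begin{lemma}\label{lm_cover}
The numbers $J(s)/k$, for $k$-covers $J$ of $I$ and assignments $s$, are exactly the values of the feasible solutions in which all probabilities are multiples of $1/k$. Hence $\lp(I)>\opt(I)$ if and only if $\opt(J)>k\opt(I)$ for some $k$ and some $k$-cover $J$.
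\end{lemma}

\begin{proof}
Given $J$ and $s$, let $\mu_x$ be the distribution of the value of a uniformly random copy of $x$, and $\pi_c$ that of the arguments of a uniformly random copy of $c$. Conversely, represent $\mu_x$ by a list $s(x,1),\dots,s(x,k)$, and $\pi_c$ by a table with $k$ rows. The $i$-th column of the table is a rearrangement of the list for $x_{c,i}$, and this gives $\tau_{c,i}$. For the last claim, the feasible solutions over $S$ form a rational polytope, so $\lp_S(I)$ is attained at a rational point.
\end{proof}

\begin{definition}\label{d_means}
A \emph{mean} on $S\subseteq D$ is any map $g\colon S^2\to D$ with $g(a,b)=g(b,a)$. The language $\Gamma$ \emph{admits fractional means} if for every finite nonempty $S\subseteq D$ there is a finitely supported probability distribution $\omega$ on the means on $S$ such that
$$\sum_g\omega(g)\,f\bigl(g(a_1,b_1),\dots,g(a_r,b_r)\bigr)\geq\frac{f(\mathbf a)+f(\mathbf b)}2$$
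for every $f\in\Gamma$, of arity $r$ say, and all $\mathbf a,\mathbf b\in S^r$.
\end{definition}

For finite $D$ this is the notion of a binary symmetric fractional polymorphism \cite{KTZ,TZ}. Concave functions on $[0,1]^r$ admit the single mean $(a+b)/2$. Supermodular functions admit $\min$ and $\max$, each with probability $1/2$. The following proof is the duality argument familiar from finite domains.

\begin{lemma}\label{lm_means}
$\Gamma$ admits fractional means if and only if $\opt(J)=2\opt(I)$ for every instance $I$ and every $2$-cover $J$ of $I$.
\end{lemma}

\begin{proof}
Let $s$ be optimal for $J$, and let $\omega$ be as in the definition for the range of $s$. Draw $g$ from $\omega$ and assign $g(s(x,1),s(x,2))$ to each variable $x$ of $I$. By the symmetry of $g$, the expected value of a constraint is at least the average value of its two copies under $s$. Thus $\opt(I)\geq\opt(J)/2$.

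Conversely, suppose that no $\omega$ exists for $S$. For each of the finitely many triples $j=(f,\mathbf a,\mathbf b)$, put
$$\delta_j(g)\coloneqq f\bigl(g(a_1,b_1),\dots,g(a_r,b_r)\bigr)-\tfrac12\bigl(f(\mathbf a)+f(\mathbf b)\bigr).$$
The convex hull of the vectors $(\delta_j(g))_j$ is compact and misses the nonnegative orthant. Strict separation gives $w_j\geq0$ with $\max_g\sum_jw_j\delta_j(g)<0$. After a small perturbation and scaling, the $w_j$ are nonnegative integers. Let $I$ have a variable for each set $\{a,b\}\subseteq S$, and $w_j$ copies of the constraint $f(\{a_1,b_1\},\dots,\{a_r,b_r\})$ for each $j$. Its assignments are the means on $S$, so
$$\opt(I)<\sum_jw_j\,\tfrac12\bigl(f(\mathbf a)+f(\mathbf b)\bigr).$$
The right-hand side is the value of the feasible solution given by the uniform distributions on the sets $\{a,b\}$ and $\{\mathbf a,\mathbf b\}$. By Lemma \ref{lm_cover}, some $2$-cover $J$ has $\opt(J)>2\opt(I)$.
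\end{proof}

\section{Expressible functions and faces}
\label{s_faces}

We shall want to use elements of the domain as parameters in gadgets. On a finite domain this is done by passing to a core \cite{HKP,TZ}, and we adapt that idea. Call a closed set $C\subseteq D$ \emph{sufficient} if every instance has an optimal assignment with values in $C$. The intersection of a chain of sufficient sets is sufficient, because for each instance the corresponding sets of optimal assignments form a chain of nonempty compact sets. By Zorn's lemma there is a minimal sufficient set. We fix one, denoted $C$, for this section and the next.

In an \emph{instance with parameters}, the arguments of constraints may be elements of $C$ as well as variables. The variables of such an instance range over $C$.

\begin{definition}
A function $h\colon C^n\to\R$ is \emph{expressible} if it is a uniform limit of functions
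\begin{equation}\label{eq_expr}
\mathbf x\mapsto\alpha\max_{\mathbf y}I(\mathbf x,\mathbf y)+\beta,
\end{equation}
where $I$ is an instance with parameters, $\mathbf y$ ranges over a power of $C$, $\alpha>0$ is rational and $\beta$ is real.
\end{definition}

Expressible functions are continuous. They are closed under sums, multiplication by nonnegative reals, addition of constants, and uniform limits. They are also closed under permuting, identifying and adding variables, fixing variables to elements of $C$, and maximizing over some of the variables. For a sum of two functions of the form (\ref{eq_expr}), make their auxiliary variables disjoint and repeat constraints to obtain a common $\alpha$. The other cases are immediate for such functions, and all the operations respect uniform limits.

\begin{definition}
A nonempty closed set $F\subseteq C^n$ is a \emph{face} if for every open $O\supseteq F$ and every $\eps>0$ there is an expressible function $p$ on $C^n$ such that
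$$p\leq0\ \text{ everywhere},\qquad p\geq-\eps\ \text{ on }F,\qquad p\leq-1\ \text{ outside }O.$$
\end{definition}

We call $p$ a \emph{penalty} for $F$. By scaling, the bound $-1$ can be replaced by any negative number. The notion is analogous to that of a generalized peak set in the theory of uniform algebras \cite{Gamelin}. Both definitions also make sense without parameters, and the next lemma holds in both versions, with the same proof.

\begin{lemma}\label{lm_faces}
\ 
\begin{itemize}
\item[(i)] $C^n$ is a face. The product of two faces and the intersection of a chain of faces are faces.
\item[(ii)] If $F$ is a face and $u$ is expressible, the maximizers of $u$ on $F$ form a face.
\item[(iii)] If $F$ is a face and $h(x,y)$ is expressible, so is $x\mapsto\max_{y\in F}h(x,y)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $C^n$ take $p=0$. A neighbourhood of a product of compact sets contains a product of neighbourhoods, so we can add two penalties. A neighbourhood of the intersection of a chain of compact sets contains a member of the chain, so we can use a penalty for that member.

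(ii) Let $F'$ be the set of maximizers and let $O'\supseteq F'$ be open. We may assume $u=0$ on $F'$. Then $u<0$ on the compact set $F\setminus O'$, and after scaling $u<-1$ there. The set
$$O\coloneqq\{u<\eps\}\cap\bigl(O'\cup\{u<-1\}\bigr)$$
is open and contains $F$. Take a penalty $p$ with $p\geq-\eps$ on $F$ and $p\leq-\|u\|-1$ outside $O$. The function $u+p-\eps$ is nonpositive, it is at least $-2\eps$ on $F'$, and it is at most $-1$ outside $O'$.

(iii) Denote the new function by $h_F$. By uniform continuity there is an open $O\supseteq F$ with $h(x,y)\leq h_F(x)+\eps$ for all $x$ and all $y\in O$. Take a penalty $p$ with $p\geq-\eps$ on $F$ and $p\leq-2\|h\|$ outside $O$. Then $\max_y(h(x,y)+p(y))$ is within $\eps$ of $h_F(x)$ for all $x$.
\end{proof}

\begin{lemma}\label{lm_min}
Let a finite group $G$ act on $C^n$ by permuting coordinates. Every $G$-invariant face contains a $G$-invariant face $F$ such that, for every expressible $u$, the function $x\mapsto\sum_{g\in G}u(gx)$ is constant on $F$.
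\end{lemma}

\begin{proof}
By Lemma \ref{lm_faces}(i) and Zorn's lemma, the given face contains a minimal $G$-invariant face $F$. The sum is expressible and $G$-invariant. Its maximizers on $F$ therefore form a $G$-invariant face, which must be all of $F$.
\end{proof}

It remains to show that parameters can be removed. An individual element of $C$ need not be definable, even approximately. We define a finite dense subset instead, with enough precision to determine the values of all constraints on it.

\begin{lemma}\label{lm_param}
If there is a gadget with parameters that has error $\eps>0$, then there is a gadget without parameters that has error $7\eps$.
\end{lemma}

\begin{proof}
Let $\Theta$ be the given gadget, with constants $\alpha,\beta$ and at most $q\geq1$ constraints. Put $\eta\coloneqq\eps/(\alpha q)$. Choose $\delta>0$ such that moving every argument by less than $\delta$ changes each function in $\Gamma$ by at most $\eta$. Call an assignment in $C$ \emph{dense} if every point of $C$ is at distance less than $\delta$ from one of its values. By compactness, this is an open condition on the assignment.

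For $a\in C$, removing the open ball of radius $\delta/2$ around $a$ from $C$ leaves a closed set that is not sufficient. So there is an instance whose optimal assignments in $C$ all take a value in that ball. Cover $C$ by finitely many such balls, and let $J$ be the disjoint union of the corresponding instances, with variable set $W$. All optimal assignments of $J$ in $C^W$ are dense.

These assignments form a face without parameters. There are finitely many possible constraints on $W$. Maximizing them one after another, by Lemma \ref{lm_faces}(ii), we get a smaller face $F$, still without parameters, on which each of them is constant. Fix $s_0\in F$. Let $O$ be the set of dense $s\in C^W$ such that the values of each constraint on $W$ under $s$ and $s_0$ differ by less than $\eta$. Then $O$ is open and contains $F$.

Replace each parameter $a$ of $\Theta$ by a variable $w_a\in W$ with $s_0(w_a)$ at distance less than $\delta$ from $a$, and add $W$ to the shared block. Call the result $\Theta'$. For a graph $H$ and $s\in C^W$, let $M(s)$ be the maximum of $\Theta'[H]$ over all extensions of $s$ in $C$. Let $M^*(s)$ be the maximum over the extensions with values in $s(W)$. For $s\in O$, consecutive members of the list
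$$M(s),\quad M^*(s),\quad M^*(s_0),\quad M(s_0),\quad\opt(\Theta[H])$$
differ by at most $\eta q|H|$. For the first and third pair this follows from density, and for the last pair from the choice of the $w_a$. For the second pair, $M^*(s)$ is a maximum, over all maps from the other variables to $W$, of a sum of at most $q|H|$ constraints on $W$ evaluated under $s$. Consequently
\begin{equation}\label{eq_M}
|\alpha M(s)+\beta|H|-\cut(H)|\leq5\eps|H|\quad\text{for }s\in O.
\end{equation}

Take a penalty $p$ without parameters, with $p\geq-\eps$ on $F$ and $p\leq-\alpha q$ outside $O$. It does not depend on $H$. For $s\notin O$ we have $\alpha M(s)+|H|p(s)\leq0\leq\alpha M(s_0)$. With (\ref{eq_M}), this shows that
$$\max_{s\in C^W}\bigl(\alpha M(s)+|H|p(s)\bigr)+\beta|H|$$
is within $6\eps|H|$ of $\cut(H)$. This quantity is the maximum of a sum of copies of $\alpha\Theta'+p+\beta$, one for each edge of $H$. The latter function is expressible without parameters, so it is uniformly within $\eps$ of some $\alpha'\max_{\mathbf z}\Theta''+\beta'$, where $\Theta''$ has no parameters. Add $\mathbf z$ to the block $\mathbf y$. Then $\Theta''$ has error $7\eps$ when its variables range over $C$. Since $C$ is sufficient, the same holds when they range over $D$.
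\end{proof}

\section{From a gap to Max-Cut}
\label{s_main}

Constraints have only nonnegative weights. Our first step shows that a gap in the relaxation nevertheless provides an interaction which can be used with either sign.

\begin{lemma}\label{lm_odd}
Suppose that $\lp(I)>\opt(I)$ for some instance $I$. Then there are a face $X\subseteq C^n$, a permutation $\sigma$ of the coordinates of order two with $\sigma X=X$, and an expressible function $B$ on $C^n\times C^n$ such that
$$B(\sigma x,y)=B(x,\sigma y)=-B(x,y)\ \text{ for }x,y\in X,\qquad\max_{x,y\in X}B(x,y)=1.$$
\end{lemma}

\begin{proof}
By Lemma \ref{lm_cover}, there is a $k$-cover of $I$, given by permutations $\tau_{c,i}$, with an assignment $a$ of value greater than $k\opt(I)$. Let $G$ be the symmetric group on $\{1,\dots,k\}$. Let $J$ have the variables $V\times G$ and the constraints
$$f_c\bigl((x_{c,1},\tau_{c,1}g),\dots,(x_{c,r_c},\tau_{c,r_c}g)\bigr)\quad\text{for all $c$ and }g\in G.$$
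The assignment $(x,g)\mapsto a(x,g(1))$ has $|G|/k$ times the value of $a$. Thus
\begin{equation}\label{eq_gap}
\opt(J)>|G|\opt(I).
\end{equation}
The group acts on $C^{V\times G}$ by $(\rho s)(x,g)=s(x,g\rho)$, and $J(\rho s)=J(s)$. The optimal assignments of $J$ in $C$ form a $G$-invariant face. Choose $F$ inside it by Lemma \ref{lm_min}.

Consider the expressible function $Q$ of $|G|$ assignments $s_g\in C^{V\times G}$ defined by
$$Q\bigl((s_g)_{g\in G}\bigr)\coloneqq J\bigl((x,g)\mapsto s_g(x,g)\bigr).$$
We claim that $Q$ is not separable on the product $F^G$. Suppose that $Q=\sum_gu_g(s_g)$ there. We have $Q\leq\opt(J)$, with equality whenever all $s_g$ equal the same $s\in F$. Changing only $s_g$ to $t\in F$ gives $u_g(t)\leq u_g(s)$. As $s$ and $t$ are arbitrary, each $u_g$ is constant, and $Q=\opt(J)$ throughout $F^G$. Now take $s\in F$ and $s_g\coloneqq g^{-1}s\in F$. Then $s_g(x,g)=s(x,\mathrm{id})$ does not depend on $g$, so $Q\leq|G|\opt(I)$ at this point. This contradicts (\ref{eq_gap}).

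By Observation \ref{o_sep}, fixing all but two arguments of $Q$ gives an expressible function $h$ such that
\begin{equation}\label{eq_mixed}
h(s,t)-h(s',t)-h(s,t')+h(s',t')
\end{equation}
is positive for some $s,s',t,t'\in F$. We show that $-h$ agrees on $F\times F$ with an expressible function. Fix $s_0\in F$, and define the expressible function $v(t)\coloneqq\sum_{g\in G}h(gs_0,t)$. Lemma \ref{lm_min}, applied to $h(\cdot,t)$ and to $v$, gives a constant $b$ such that
$$\sum_{g\in G}h(gs,t)=v(t)\quad\text{and}\quad\sum_{g\in G}v(gt)=b\qquad\text{for all }s,t\in F.$$
Hence, on $F\times F$,
$$-h(s,t)=\sum_{g\neq\mathrm{id}}h(gs,t)+\sum_{g\neq\mathrm{id}}v(gt)-b,$$
and the right-hand side is expressible.

Let $X\coloneqq F\times F$, and let $\sigma$ exchange the two factors. We have shown that (\ref{eq_mixed}), as a function of $x=(s,s')$ and $y=(t,t')$, agrees on $X\times X$ with an expressible function. It changes sign when $\sigma$ is applied to either argument, and its maximum on $X\times X$ is positive. Dividing by this maximum gives $B$.
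\end{proof}

The function $B$ need not behave like a product of two signs. For instance, $X$ might be a sphere and $B$ the inner product. We shall pass to a smaller face, on which Lemma \ref{lm_min} imposes the following identity. Let $\e_1,\dots,\e_\ell$ be the standard basis of $\R^\ell$. Call a seminorm $\nu$ on $\R^\ell$ \emph{balanced} if
\begin{equation}\label{eq_bal}
\nu(w+t\e_i)+\nu(w-t\e_i)=\nu(w+t\e_j)+\nu(w-t\e_j)
\end{equation}
for all $w\in\R^\ell$, all $t\geq0$ and all $i,j$.

\begin{lemma}\label{lm_norm}
Every balanced seminorm has the form $\nu(w)=\sum_{z\in\{-1,1\}^\ell}\lambda_z|z\cdot w|$ with all $\lambda_z\geq0$.
\end{lemma}

\begin{proof}
Taking $w=0$ in (\ref{eq_bal}) gives $\nu(\e_i)=\nu(\e_j)$. So a balanced seminorm that vanishes at one basis vector is zero.

For a balanced $\nu$ and $v\in\R^\ell$, put
$$\nu^v(w)\coloneqq\lim_{t\to\infty}\Bigl(\frac{\nu(w+tv)+\nu(w-tv)}2-t\nu(v)\Bigr).$$
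By the triangle inequality, the expression in brackets is nonnegative and nonincreasing in $t\geq0$, so the limit exists. As a function of $w$, that expression is convex and even and satisfies (\ref{eq_bal}). These properties pass to the limit. Rescaling $t$ shows that $\nu^v$ is positively homogeneous. Thus $\nu^v$ is a balanced seminorm. The definition gives $\nu^v(v)=0$, and in particular $\nu^{\e_i}=0$.

Fix $i\geq2$ and put $v\coloneqq\e_i-\e_1$, $v'\coloneqq\e_i+\e_1$. Apply (\ref{eq_bal}) with $j=1$ at the points $w+t\e_i$ and $w-t\e_i$, and add the two equations:
$$2\nu(w)+\nu(w+2t\e_i)+\nu(w-2t\e_i)=\nu(w+tv)+\nu(w-tv)+\nu(w+tv')+\nu(w-tv').$$
Subtract the same equation for $w=0$, divide by two, and let $t\to\infty$. We obtain $\nu+\nu^{\e_i}=\nu^v+\nu^{v'}$, that is, $\nu=\nu^v+\nu^{v'}$. So every balanced seminorm is a sum of two balanced seminorms, one vanishing at $\e_i-\e_1$ and the other at $\e_i+\e_1$.

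Split $\nu$ in this way for $i=2$, split both summands for $i=3$, and so on. Summands are nonnegative, so they vanish wherever their sum does. In the end $\nu=\sum_z\nu_z$, where $z$ ranges over the sign vectors with $z_1=1$, and the seminorm $\nu_z$ vanishes at all $\e_i-z_i\e_1$. Since $w-(z\cdot w)\e_1=\sum_iw_i(\e_i-z_i\e_1)$, we have $\nu_z(w)=\nu_z(\e_1)\,|z\cdot w|$.
\end{proof}

\begin{lemma}\label{lm_cut}
Suppose that $\lp(I)>\opt(I)$ for some instance $I$. Then there are a face $E\subseteq C^n$ and an expressible function $\kappa$ on $C^n\times C^n$ such that, for every graph $H$ with vertices $1,\dots,\ell$,
$$\max_{x_1,\dots,x_\ell\in E}\ \sum_{(i,j)\text{ an edge of }H}\kappa(x_i,x_j)=\cut(H).$$
\end{lemma}

\begin{proof}
Take $X$, $\sigma$ and $B$ from Lemma \ref{lm_odd}. By Lemma \ref{lm_faces}(ii) and (iii), the set of $x\in X$ with $\max_{y\in X}B(x,y)=1$ is a face. It is $\sigma$-invariant because $B(\sigma x,\sigma y)=B(x,y)$ on $X\times X$. Choose $E$ inside it by Lemma \ref{lm_min}, for the group $\{\mathrm{id},\sigma\}$. Define the expressible function
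$$\kappa(x,x')\coloneqq\tfrac12\max_{y\in X}\bigl(B(x,y)+B(\sigma x',y)\bigr).$$
For every $x\in E$ we have $\kappa(x,x)=0$ and $\kappa(x,\sigma x)=1$. Using $x$ and $\sigma x$ as the two colours shows that the maximum in the statement is at least $\cut(H)$.

Conversely, let $x_1,\dots,x_\ell\in E$, and put
$$\nu(w)\coloneqq\max_{y\in X}\sum_iw_iB(x_i,y)\quad\text{for }w\in\R^\ell.$$
This is a seminorm, since replacing $y$ by $\sigma y$ changes the sign of the sum. Also $\nu(\e_i)=1$. We check that $\nu$ is balanced. Fix $w$ and $t\geq0$. Let $x_i^*$ be $x_i$ if $w_i\geq0$, and $\sigma x_i$ otherwise. The function
$$u(x)\coloneqq\max_{y\in X}\Bigl(tB(x,y)+\sum_i|w_i|B(x_i^*,y)\Bigr)$$
is expressible, with the $x_i^*$ as parameters. It satisfies $u(x_j)+u(\sigma x_j)=\nu(w+t\e_j)+\nu(w-t\e_j)$. By the choice of $E$, the left-hand side does not depend on $j$.

Lemma \ref{lm_norm} now gives numbers $\lambda_z\geq0$ with $\sum_z\lambda_z=\nu(\e_1)=1$ and
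$$\kappa(x_i,x_j)=\tfrac12\nu(\e_i-\e_j)=\sum_{z:\,z_i\neq z_j}\lambda_z.$$
The sum over the edges is therefore an average of sizes of cuts, and so it is at most $\cut(H)$.
\end{proof}

\begin{theorem}\label{th_main}
Let $\Gamma$ be a finite nonempty set of continuous functions from powers of a nonempty compact metric space to $[0,1]$. The following are equivalent.
\begin{itemize}
\item[(a)] $\lp(I)=\opt(I)$ for every instance $I$.
\item[(b)] $\opt(J)=2\opt(I)$ for every instance $I$ and every $2$-cover $J$ of $I$.
\item[(c)] $\Gamma$ admits fractional means.
\item[(d)] $\Gamma$ does not simulate Max-Cut.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{lm_cover} shows that (a) implies (b), and Lemma \ref{lm_means} that (b) is equivalent to (c).

To see that (b) implies (d), suppose that $\Theta$ is a gadget with error $1/4$. Let $I\coloneqq\Theta(\mathbf w,\mathbf x,\mathbf x,\mathbf y)$, which is $\Theta[H]$ for a single loop. Then $\alpha\opt(I)+\beta\leq1/4$. The instance
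$$J\coloneqq\Theta(\mathbf w_1,\mathbf x_1,\mathbf x_2,\mathbf y_1)+\Theta(\mathbf w_2,\mathbf x_2,\mathbf x_1,\mathbf y_2)$$
is a $2$-cover of $I$. Identifying $\mathbf w_1$ with $\mathbf w_2$ cannot increase its optimum, and gives $\Theta[H]$ for a cycle of length two. So $\alpha\opt(J)+2\beta\geq3/2$, and $\opt(J)>2\opt(I)$.

To see that (d) implies (a), suppose that (a) fails. Take $E$ and $\kappa$ from Lemma \ref{lm_cut}, and let $\eps>0$. For each $x\in C^n$ choose a nearest point $\hat x\in E$. By uniform continuity, there is an open $O\supseteq E$ with $\kappa(x,x')\leq\kappa(\hat x,\hat x')+\eps$ for $x,x'\in O$. Take a penalty $p$ with $p\geq-\eps$ on $E$ and $p\leq-2\|\kappa\|$ outside $O$, and put
$$\theta(x,x')\coloneqq\kappa(x,x')+p(x)+p(x').$$
Then $\theta(x,x')\leq\kappa(\hat x,\hat x')+\eps$ everywhere, and $\theta\geq\kappa-2\eps$ on $E\times E$. For every graph $H$, the maximum of $\sum_{(i,j)}\theta(x_i,x_j)$ over all $x_i\in C^n$ is therefore within $2\eps|H|$ of $\cut(H)$. Approximating $\theta$ within $\eps$ by a function of the form (\ref{eq_expr}) gives a gadget with parameters that has error $3\eps$. Lemma \ref{lm_param} gives one without parameters that has error $21\eps$. Thus $\Gamma$ simulates Max-Cut.
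\end{proof}

For finite domains, the equivalence of (a) and (c) is due to Kolmogorov, Thapper and \v{Z}ivn\'y \cite{KTZ}, and $\NP$-hardness in the remaining cases is the main result of \cite{TZ}.

\section{Easy and hard fragments of {\L}ukasiewicz logic}
\label{s_luk}

\subsection{The infinite-valued semantics}

\begin{theorem}\label{th_luk}
Let $\Phi$ be a finite nonempty set of formulas, and let $L\coloneqq\max_{\phi\in\Phi}\sharp(\phi)$.
\begin{itemize}
\item[(i)] If the language of $\Phi$ admits fractional means, then every instance $I$ of $\GM(\Phi)$ with $m$ formulas satisfies
$$0\leq\opt(I)-\lp_{\MVN}(I)\leq\frac{Lm}{2N}\quad\text{for all }N\geq1.$$
The optimal value can be approximated within additive error $\eps m$, or relative error $\eps$, in time polynomial in the size of $I$ and $1/\eps$. For each fixed $\eps$, an assignment of this quality can be found in polynomial time.
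\item[(ii)] Otherwise there is $\eps>0$ such that approximating the optimal value within additive error $\eps m$, or relative error $\eps$, is $\NP$-hard.
\end{itemize}
\end{theorem}

\begin{proof}
Part (ii) follows from Theorem \ref{th_main}, Lemma \ref{lm_hard} and the bound $\opt(I)\leq m$.

In part (i), Theorem \ref{th_main} gives $\lp(I)=\opt(I)$. Rounding all truth values in a feasible solution to a nearest element of $\MVN$, by a fixed rule, preserves feasibility. By (\ref{eq_lip}) it loses at most $Lm/(2N)$. This proves the inequalities. If $r$ is the largest number of variables in a member of $\Phi$, the program for $\lp_{\MVN}(I)$ has $O(m(N+1)^r)$ unknowns and its coefficients are multiples of $1/N$. So it can be solved in time polynomial in $m$ and $N$, and we take $N\coloneqq\lceil2L/\eps\rceil$.

To find an assignment we use variable folding, as in \cite{RS}. Compute an optimal feasible solution over $\MVN$. Using a grid, partition the distributions on $\MVN$ into classes of diameter at most $\eps/(2r)$ in total variation distance, the number of classes depending only on $\Phi$ and $\eps$. Identify the variables $x$ whose $\mu_x$ lie in the same class, and give the new variable one of their distributions. Let $I'$ be the resulting instance. A sample from $\pi_c$ can be given the new marginals by changing each coordinate with probability at most $\eps/(2r)$. Hence
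$$\opt(I')=\lp(I')\geq\lp_{\MVN}(I)-\eps m/2.$$
The number of variables of $I'$ is bounded, so we can find its best assignment in $\MVN$ by exhaustive search. By (\ref{eq_lip}), the value of that assignment is at least $\opt(I')-Lm/(2N)$. It induces an assignment for $I$ of value at least $\opt(I)-\eps m$.

Finally, consider relative error. Up to renaming of variables there are finitely many $\Phi$-formulas. Delete from $I$ those that define the zero function. Each of the others has expected value at least some constant $c_\Phi>0$ under a uniformly random assignment. After the deletion $\opt(I)\geq c_\Phi m$, so additive error $c_\Phi\eps m$ suffices.
\end{proof}

The algorithms also accept nonnegative rational weights on the formulas, with $m$ replaced by the total weight in the error bounds.

\begin{example}
A $\wedge$-conjunction of $\oplus$-disjunctions of literals defines a concave function, so any finite set of such formulas falls under (i). The fragment $\{x\vee y,\ \neg x\vee\neg y\}$ falls under (ii): the instance $\langle x\vee x,\neg x\vee\neg x\rangle$ has optimum $1$, and it has a $2$-cover with optimum $4$. These are the two renderings of clauses discussed in \cite[Section 3]{HMV}.

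Any two of the formulas $x\odot y$, $x\oplus y$, $\neg x$ form a fragment of type (i). For $\{x\oplus y,\neg x\}$ use the midpoint, for $\{x\odot y,\neg x\}$ use $\min$ and $\max$, and for $\{x\odot y,x\oplus y\}$ use the constant mean $1$. All three together form a fragment of type (ii). Indeed, $\langle x\odot y,x\oplus y,\neg x,\neg y\rangle$ has value $2$ under every assignment, while uniform marginals on $\{0,1\}$ allow a feasible solution of value $5/2$.
\end{example}

If negations of the allowed formulas are also allowed, the criterion becomes very simple. The following extends to compact domains the classification for weights of both signs, obtained for finite domains by Jonsson and Krokhin \cite{JK}.

\begin{corollary}\label{cor_neg}
Let $\Gamma$ be a constraint language closed under $f\mapsto1-f$. Then $\Gamma$ simulates Max-Cut if and only if some $f\in\Gamma$ is not separable. In particular, for every formula $\phi$, the problem $\GM(\{\phi,\neg\phi\})$ is solvable exactly in polynomial time if $f_\phi$ is separable, and hard to approximate otherwise.
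\end{corollary}

\begin{proof}
Suppose that all functions are separable. The value of a feasible solution is then the expected value of an assignment drawn independently from the $\mu_x$, so Theorem \ref{th_main}(a) holds. In the {\L}ukasiewicz case the objective is a sum of one-variable piecewise linear functions with breakpoints in a fixed finite set of rationals, and each variable can be optimized by inspection.

Suppose that $f$ is not separable. The instance $\langle f(\mathbf x),(1-f)(\mathbf x)\rangle$, with distinct variables $\mathbf x$, has optimum $1$. Fix all but two coordinates and choose $a,a',b,b'$ as in Observation \ref{o_sep}. Use the uniform distribution on $(a,b),(a',b')$ for the first constraint, and on $(a',b),(a,b')$ for the second. The marginals agree and the value exceeds $1$, so (a) fails.
\end{proof}

\subsection{The finite-valued semantics}

Theorem \ref{th_luk} uses $\MVN$ as the support of a linear program. It does not solve $\GM_N(\Phi)$, and that problem can be harder than the infinite-valued one.

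\begin{corollary}\label{cor_finite}
If $\GM(\Phi)$ is hard to approximate, so is $\GM_N(\Phi)$ for all sufficiently large $N$, with a constant independent of $N$. On the other hand, for $\Phi=\{x,\ \neg x,\ \neg x\oplus y\oplus z\}$, the problem $\GM(\Phi)$ is efficiently approximable, while $\GM_N(\Phi)$ is hard to approximate for each $N\geq1$.
\end{corollary}

\begin{proof}
The first claim holds because the two optima differ by at most $Lm/(2N)$.

The three displayed formulas define concave functions, so Theorem \ref{th_luk}(i) applies. Now fix $N$, and take $k$ with $2^k>N$. Consider the instance with two copies of $x_0$, two copies of $\neg x_{i-1}\oplus x_i\oplus x_i$ for each $1\leq i\leq k$, and one copy of $\neg x_k$. Put $d_0\coloneqq1-x_0$ and $d_i\coloneqq\max(0,x_{i-1}-2x_i)$. The value of the instance is $m-2\sum_id_i-x_k$. From $x_i\geq(x_{i-1}-d_i)/2$ we get $x_k\geq2^{-k}-\sum_id_i$. So the value is at most $m-2^{-k}$, and equality requires $x_k=2^{-k}$, which is not in $\MVN$.

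However, the relaxation attains $m-2^{-k}$ already over $\{0,1\}$. Give $x_i$ the value $1$ with probability $2^{-i}$. For the $i$-th ternary constraint use $(1,1,0)$ and $(1,0,1)$ with probability $2^{-i}$ each, and $(0,0,0)$ otherwise. Theorem \ref{th_main} for $D=\MVN$ and Lemma \ref{lm_hard} complete the proof.
\end{proof}

\section{Other compact domains}
\label{s_other}

Let $D$ be the unit sphere in $\R^k$, and let $\Gamma$ consist of $f(x,y)=(1-x\cdot y)/2$. The instance $f(x,x)$ has optimum $0$ and has a $2$-cover with optimum $2$. So Max-Cut with unit vectors of any fixed dimension is hard to approximate, as first proved by Piddock \cite{Piddock}. This example also shows the role of compactness. On the unit sphere of an infinite-dimensional Hilbert space the same gap is present, but the problem is a semidefinite program and is efficiently approximable.

For a second application, fix $d\geq2$ and a finite nonempty set $\mathcal S$ of Hermitian matrices with entries in $\mathbb Q(i)$, each acting on some tensor power of $\mathbb C^d$.

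\medbreak\noindent
$\mathbf{ProductState}(\mathcal S)$\\
{\bf Instance:} $n$ sites of dimension $d$ and a multiset of $m$ terms, each a member of $\mathcal S$ applied to pairwise distinct sites.\\
{\bf Output:} the maximum of $\mathrm{tr}(A\,(P_1\otimes\dots\otimes P_n))$ over density matrices $P_1,\dots,P_n$, where $A$ is the sum of the terms.
\medbreak

The classification in \cite{KPTWY} covers two-qubit terms with weights of both signs. Section 1.4 of that paper asks about terms on more than two sites and about restrictions on the weights. The next result allows any number of sites per term, and requires only nonnegative multiplicities.

\begin{corollary}
For every such $\mathcal S$, the problem $\mathbf{ProductState}(\mathcal S)$ is efficiently approximable or hard to approximate. If $\mathcal S=-\mathcal S$, it is efficiently approximable when every member of $\mathcal S$ is a sum of one-site operators, and hard to approximate otherwise.
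\end{corollary}

\begin{proof}
Let $D$ be the compact convex set of $d\times d$ density matrices. Let the positive integer $K$ bound the operator norms in $\mathcal S$, and let $\Gamma$ consist of the functions
$$f_A(P_1,\dots,P_r)\coloneqq\tfrac12+\tfrac1{2K}\,\mathrm{tr}\bigl(A\,(P_1\otimes\dots\otimes P_r)\bigr),\qquad A\in\mathcal S.$$
They are Lipschitz, and affine in each argument. Up to rescaling, our problem asks for $\opt(I)$ on instances in which no constraint repeats a variable.

Suppose that $\Gamma$ satisfies Theorem \ref{th_main}(a). The matrices $ZZ^*/\mathrm{tr}(ZZ^*)$, where $Z\neq0$ has Gaussian integer entries of modulus $O(1/\eps)$, form a rational $\eps$-net $S$ in $D$ of size polynomial in $1/\eps$. As in Theorem \ref{th_luk}, $\lp_S(I)$ is within $O(\eps m)$ of $\opt(I)$ and can be computed in polynomial time.

Otherwise, estimating $\opt(I)$ within $\eps m$ is $\NP$-hard for some $\eps>0$, and we must remove repeated variables. Let $r$ be the largest arity and fix an integer $T\geq2r^2/\eps$. Replace each variable $x$ by copies $x^1,\dots,x^T$. For each constraint $c$ and each tuple $(t_1,\dots,t_r)$ of distinct elements of $\{1,\dots,T\}$, include $f_c(x_{c,1}^{t_1},\dots,x_{c,r_c}^{t_{r_c}})$ in a new instance $I_T$. Had we used all $T^r$ tuples, the value of an assignment would be $T^r$ times the value of $I$ at the averages of the copies. At most $r^2T^{r-1}$ tuples are omitted, so $|\opt(I_T)/T^r-\opt(I)|\leq\eps m/2$. As $I_T$ has at most $T^rm$ constraints, the problem without repeated variables is hard with constant $\eps/2$.

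For the last claim, apply Corollary \ref{cor_neg}, noting that $f_{-A}=1-f_A$. If $A$ is a sum of one-site operators, then $f_A$ is separable. Conversely, if $f_A$ is separable, its one-variable summands are affine. Then $A$ has the same expectation as a sum of one-site operators in every product state. Product states span the Hermitian matrices, so $A$ equals that sum.
\end{proof}

\section{Concluding remarks}

For the graded objective, the contrast between concave and convex clauses is an instance of a general boundary. A finite fragment of {\L}ukasiewicz logic is either concave with respect to fractional means, or it simulates Max-Cut. In the first case, one linear program over a finite MV-chain with denominator $O(1/\eps)$ approximates the optimum, and the algorithm does not need to know the means. In the second case, a single instance together with a $2$-cover of larger normalized optimum certifies hardness. The proofs use continuity throughout, so they do not apply to the objective of \cite{HMV}, which counts fully satisfied formulas, or to hard constraints.

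We leave two questions open. The first is whether the optimum can be computed \emph{exactly} in polynomial time for every fragment that admits fractional means. Our running time is polynomial in $1/\eps$, and a bound polynomial in $\log(1/\eps)$ would be needed. The second is whether the criterion is decidable. The optimum of a given {\L}ukasiewicz instance is computable, so by Theorem \ref{th_main}(b) the fragments that simulate Max-Cut are recursively enumerable. We do not know a computable bound on the size of the smallest certificate.

\end{document}
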